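\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}_{N-1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bF}{\mathbf{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On a short proof of global existence for a continuous mixed strategies model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Boccabella, Natalini and Pareschi
that the replicator equation for a density of mixed strategies has a unique
global continuous solution, for every payoff matrix and every continuous
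initial probability density. The known exponential form of the solution is
combined with one identity for the integrating factor. This makes the
problem equivalent to a globally Lipschitz system of ordinary differential
equations, with no prior information on the sign, the mass or the size of
the solution, and with no continuation argument.
\end{abstract}

\section{Introduction}

In a game with $N$ \textit{pure strategies}, a \textit{mixed strategy} is a
probability vector with $N$ entries. A population of players who use mixed
strategies is therefore described by a density on a simplex. Under the
\textit{replicator dynamics}, this density grows at each point at a rate
equal to the excess of the \textit{payoff} at that point over the mean payoff.

Boccabella, Natalini and Pareschi wrote this model in terms of the first
moments of the density, and proved that every continuous initial probability
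density gives rise to a unique global continuous solution
\cite[Theorem 2.3]{BNP}. Their proof has four parts: preservation of sign and
mass, a local contraction estimate for the cubic nonlinearity, a blow-up
alternative, and an a priori bound. Replicator equations on general strategy
spaces have been solved in spaces of measures
\cite{bomze,cleveland,oechssler}. That approach also rests on estimates for
the nonlinear operator and on invariance properties, and it leaves the
continuity of the density to be recovered afterwards.

A more explicit approach uses the fact that the density remains proportional
to its initial value times the exponential of a linear function. For mixed
strategies this idea goes back to Hines, Zeeman and Akin
\cite{akin,hines,zeeman}, and related representations appear in
\cite{albi,lechon}. The work closest to ours is that of Karev. His reduction
theorem \cite[Theorem 1]{karev} expresses the solution of a general selection
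system through a system of ordinary differential equations, on the time
interval where the latter is uniquely solvable. In \cite{karevgames} he treats
bilinear payoffs in one variable, and observes that the solution is global if
the initial support is bounded. In those papers the frequencies are defined
by dividing by the total population, so they have unit mass by construction.
The moments in \cite{BNP} are not divided by the mass. To deduce uniqueness
from the reduction, one can first prove that every solution remains a
probability density, or else carry the accumulated mean payoff as a further
unknown. In the second case the reduced system is in general not globally
Lipschitz.

In this note we remove the further unknown by the chain rule: the integrating
factor of the mean payoff has the same time derivative as the normalizing
constant in the exponential formula. This is identity (\ref{key}) below.
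It takes the place of the preliminary study of sign and mass, and what
remains is a globally Lipschitz system in $\R^{N-1}$. No local theory,
blow-up alternative or a priori bound is needed, and the only estimate that
depends on the model comes from $0\le p_i\le 1$.

The exponential formula and the reduced system are thus not new. Neither is
the integrating factor, which is the classical device for Eigen's
quasispecies equation \cite{jones,thompson}. Our contribution is the short
and complete argument that leads from them to the full theorem of \cite{BNP}.
It uses calculus and the contraction principle, and none of the results
quoted above.

Section 2 recalls the model and contains the whole proof. Section 3, which is
not needed for the proof, discusses the sign, the mass and the growth of the
solution. Section 4 comments on the scope of the method.

\section{The integro-differential model and its solution}

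\subsection{Setting of the problem}

Let $N\ge2$ and let $\mathcal{A}=(a_{ij})$ be a real $N\times N$ payoff matrix.
A mixed strategy $\bq=(p_1,\dots,p_{N-1},1-\sum_i p_i)$ is identified with the
point $\bp$ of
\[
\T:=\Big\{\bp\in\R^{N-1}\ :\ p_i\ge0,\ \sum_{i=1}^{N-1}p_i\le1\Big\}.
\]
Put $\upsilon_i:=a_{iN}-a_{NN}$ and
$\vartheta_{ij}:=a_{ij}-a_{iN}-a_{Nj}+a_{NN}$. Define the affine map
$\bb:\R^{N-1}\to\R^{N-1}$ and the vector of first moments by
\[
b_i(\mm):=\upsilon_i+\sum_{j=1}^{N-1}\vartheta_{ij}m_j,
\qquad
\bM(f):=\int_{\T}\bp\,f(\bp)\,d\bp .
\]
The payoff $\bq\cdot\mathcal{A}\bq^*$ equals $\bp\cdot\bb(\bp^*)$ up to a term
independent of $\bp$. In this notation the Cauchy problem (17) of \cite{BNP} is
\begin{equation}\label{cauchy}
\begin{cases}
\partial_t f(t,\bp)=f(t,\bp)\,\big(\bp-\bM(f(t))\big)\cdot\bb\big(\bM(f(t))\big),\\[2pt]
f(0,\bp)=f_0(\bp),
\end{cases}
\end{equation}
where, throughout this section,
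\begin{equation}\label{datum}
f_0\in C(\T),\qquad f_0\ge0,\qquad \int_{\T}f_0(\bp)\,d\bp=1 .
\end{equation}
Let $I$ be $[0,T]$ or $[0,+\infty)$. A \textit{solution on $I$} is a real
function $f\in C(I\times\T)$ which is differentiable in $t$ and satisfies
(\ref{cauchy}). Since the right-hand side is continuous, this is the same as
satisfying the equation integrated in time. Nothing is assumed about the sign
or the mass of $f(t)$ for $t>0$.

\subsection{Global existence and uniqueness}

For $\bx\in\R^{N-1}$ let
\[
Z(\bx):=\int_{\T}f_0(\bp)\,e^{\bp\cdot\bx}\,d\bp .
\]
By (\ref{datum}), $Z>0$ and $Z(0)=1$. Since $\T$ is compact, $Z$ is smooth and
can be differentiated under the integral sign. We compare (\ref{cauchy}) with
the system
\begin{equation}\label{ode}
\bx'=\bF(\bx):=\bb\left(\frac{\nabla Z(\bx)}{Z(\bx)}\right),\qquad \bx(0)=0 .
\end{equation}

\begin{proposition}[Reduction]\label{reduction}
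A function $f$ is a solution of (\ref{cauchy}) on $I$ if and only if
\begin{equation}\label{formula}
f(t,\bp)=\frac{f_0(\bp)\,e^{\bp\cdot\bx(t)}}{Z(\bx(t))}
\end{equation}
for a solution $\bx\in C^1(I;\R^{N-1})$ of (\ref{ode}).
\end{proposition}

\begin{proof}
Let $\bx$ solve (\ref{ode}). The function (\ref{formula}) is continuous,
equals $f_0$ at $t=0$, and has moments $\bM(f)=\nabla Z(\bx)/Z(\bx)$. Hence
\[
\partial_t f=f\,\left(\bp-\frac{\nabla Z(\bx)}{Z(\bx)}\right)\cdot\bx'
=f\,\big(\bp-\bM(f)\big)\cdot\bb(\bM(f)).
\]

Conversely, let $f$ be a solution. The function $\mm(t):=\bM(f(t))$ is
continuous, so we can set
\[
\bx(t):=\int_0^t\bb(\mm(s))\,ds,\qquad
z(t):=\exp\int_0^t\mm(s)\cdot\bb(\mm(s))\,ds .
\]
By (\ref{cauchy}) we have $\partial_t\big(z\,e^{-\bp\cdot\bx}f\big)=0$, and so
$zf=f_0\,e^{\bp\cdot\bx}$. Multiplying by $\bp$ and integrating over $\T$ gives
$z\,\mm=\nabla Z(\bx)$. Therefore
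\begin{equation}\label{key}
z'=z\,\mm\cdot\bx'=\nabla Z(\bx)\cdot\bx'=\frac{d}{dt}Z(\bx).
\end{equation}
As $z(0)=1=Z(0)$, it follows that $z=Z(\bx)$. This proves (\ref{formula}), and
also $\bx'=\bb(\mm)=\bF(\bx)$.
\end{proof}

\begin{lemma}\label{picard}
System (\ref{ode}) has exactly one solution on $I$.
\end{lemma}

\begin{proof}
Since $0\le p_i\le1$ and $f_0\ge0$, the three quotients on the right of
\[
\partial_j\left(\frac{\partial_iZ}{Z}\right)
=\frac{\partial_i\partial_jZ}{Z}-\frac{\partial_iZ}{Z}\,\frac{\partial_jZ}{Z}
\]
lie in $[0,1]$. As $\bb$ is affine, $\bF$ has bounded derivatives, and so it
has a Lipschitz constant $L>0$ on the whole of $\R^{N-1}$.

The claim is now Picard's theorem for a globally Lipschitz field, whose proof
we recall in Bielecki's form \cite{bielecki}. Give $C([0,T];\R^{N-1})$ the
complete norm $\max_t e^{-2Lt}|\bx(t)|$. The map
$\bx\mapsto\int_0^t\bF(\bx(s))\,ds$ is a contraction with constant $\frac12$,
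because $\int_0^tLe^{2Ls}\,ds\le\frac12e^{2Lt}$. It thus has exactly one fixed
point for each $T$. By uniqueness, these fixed points are the restrictions of
a single solution on $[0,+\infty)$.
\end{proof}

Together, Proposition \ref{reduction} and Lemma \ref{picard} prove the theorem
of \cite{BNP}.

\begin{theorem}[Global existence and uniqueness]\label{main}
For every $N\ge2$, every real payoff matrix and every $f_0$ satisfying
(\ref{datum}), problem (\ref{cauchy}) has exactly one solution
$f\in C([0,+\infty)\times\T)$. It is given by (\ref{ode})--(\ref{formula}), and
every solution on an interval $[0,T]$ is a restriction of it.
\end{theorem}

\section{Sign, mass and growth of the solutions}

The properties that serve as tools in \cite{BNP} are here consequences of the
theorem.

\begin{remark}
Assume (\ref{datum}). By (\ref{formula}), $f(t)$ is a probability density with
the same zeros as $f_0$. Its first moments therefore lie in $[0,1]$, and the
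growth rate in (\ref{cauchy}) is at most
$\mathcal{B}:=\sum_i|\upsilon_i|+\sum_{i,j}|\vartheta_{ij}|$ in absolute value.
Hence
\[
e^{-\mathcal{B}t}f_0(\bp)\le f(t,\bp)\le e^{\mathcal{B}t}f_0(\bp),
\]
which contains the a priori estimate \cite[Lemma 2.2]{BNP}.
\end{remark}

Integrating (\ref{cauchy}) shows that the mass $\rho$ of a solution satisfies
$\rho'=(1-\rho)\,\mm\cdot\bb(\mm)$. A mass different from $1$ is thus in
general not conserved. Identity (\ref{key}) holds whatever the mass is, and it
shows what the normalization of $f_0$ is needed for.

\begin{remark}
Let $f_0\ge0$ be continuous with arbitrary mass $\rho_0$. Then (\ref{key})
gives $z=Z(\bx)+1-\rho_0$.

If $\rho_0\le1$, the proofs of Section 2 hold word for word with $Z+1-\rho_0$
in place of $Z$. There is again a unique global solution.

If $\rho_0>1$, take $a_{ij}=-1$ for $i<N$ and $a_{Nj}=0$, so that
$\bb\equiv(-1,\dots,-1)$. For a global solution, dominated convergence would
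give
\[
0<z(t)=1-\rho_0+\int_{\T}f_0(\bp)\,e^{-t\sum_ip_i}\,d\bp
\longrightarrow 1-\rho_0<0\qquad(t\to+\infty).
\]
So for this game no global solution exists.
\end{remark}

\section{Conclusions}

For a continuous initial probability density, the mixed strategies model is
equivalent to the globally Lipschitz system (\ref{ode}), and global existence
and uniqueness follow at once. Three features of the model were used. The
equation is a linear scalar equation at each $\bp$ once the moments are known,
the payoff is affine in $\bp$, and the strategy set is compact. The first
feature is lost when mutations are modelled by a diffusion in $\bp$, as
proposed at the end of \cite{BNP}, and the present argument does not cover
that model.

\end{document}
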